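# Partial Locking Beyond the Cut Bound in Networks of Kuramoto Oscillator Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Kuramoto network with symmetric weights, the frequency mismatch that complete locking can tolerate is limited by the sparsest cut, and it vanishes on large chains, grids and trees. We show that partial locking is not subject to this limit. We place all-to-all communities on any connected graph of bounded degree and diameter $L$. Each community has a core of $n$ oscillators, and each edge carries one strongly detuned relay oscillator, which is joined to both cores and never locks. For explicit weights of order $K$ and explicit nominal frequencies, we prove that cores starting with nearby phases across each edge remain locked for all time, under arbitrary frequency errors up to a fixed multiple of $K$, provided that $n\ge C\ln^2(L+2)$. The constants depend only on the degree bound. On graphs of at most quadratic growth, the weights and detunings may vary over fixed ranges, provided that the in-phase frequencies of the cores nearly agree. Time-varying inputs of size $cK/\ln^2(L+2)$ cause no phase slips between cores, and this order is sharp on chains. On graphs with a sufficiently sparse cut, there are frequencies within the tolerance for which a tenfold increase of the local couplings destroys the locking of the cores.

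## I. Introduction

Groups of cortical regions can oscillate together while other neural populations keep their own rhythms. A common model for this situation is a two-level network of Kuramoto oscillators, in which densely connected communities are linked through a sparse graph. Qin, Kawano, Portoles and Cao [1] gave conditions under which a chosen group of communities is phase cohesive whatever the remaining oscillators do. They proposed that strong inter-community links make cohesiveness possible, and that raising the local coupling strengths selects where it occurs. In their analysis, as in other work on partial locking [2], [3], the oscillators outside the group are a disturbance to be overcome.

This approach meets a basic obstacle. Sinusoidal coupling is odd, so the excess frequency of one part of a completely locked network must be carried away by the links leaving that part. This *cut bound* limits every criterion for complete locking, including the $\infty$-norm criteria of [4], [5] and the recent estimates of [6]. It also prevents complete locking of large lattices with random frequencies [7], [8]. Strogatz and Mirollo concluded that a macroscopic locked cluster in such a lattice, if there is one, must be sponge-like [8].

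We prove that a few unlocked oscillators can remove the obstacle for all the others. The coupling remains symmetric, attractive and sinusoidal, without phase lags or delays. The communities lie on a connected graph $H$ of bounded degree and diameter $L$, and each edge of $H$ has one detuned *relay* oscillator. The remaining oscillators form the *cores* of the communities. Our positive results require cores of at least a constant times $\ln^2(L+2)$ oscillators, and nearby initial phases in adjacent cores.

1. For every such $H$, explicit weights and nominal frequencies give a frequency tolerance that depends only on the coupling strength and the degree bound (Theorem 1). It is independent of the number of communities and of the bottlenecks of $H$.
2. If $H$ has at most quadratic growth, the weights and detunings need not be tuned. The in-phase frequencies of the cores must agree up to a size-independent tolerance (Theorem 2).
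3. If $H$ has a sufficiently sparse cut, stronger local coupling can destroy this locking, because it captures the relays (Theorem 3).
4. The inputs from the rest of the network may be arbitrary up to order $1/\ln^2(L+2)$. On chains, inputs of the same order with a larger constant can force a phase slip (Theorem 4).

The mechanism is as follows. A slow relay drags both adjacent cores backward, and the drag weakens when their phases separate. For the lagging core this effect adds to the direct attraction. For the leading core it nearly cancels the direct attraction. Lagging cores can therefore catch up without slowing their leaders.

Several ingredients have precedents. Coupling that is non-odd from the outset is known to promote entrainment [9], [10]. Östborn obtained a size-independent threshold for such chains [11], and related continuum and numerical results appear in [12], [13]. Fast oscillators are eliminated by averaging in [14], and a similar even term arises in sliding charge-density waves [15]. Synchronization assisted by detuning is studied in [16], [17], and loss of entrainment under increased coupling was observed in [2].

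Those results do not give an all-time statement for our networks. Averaging leaves a time-dependent error, which can be far larger than the cut bound. We control it by a multiscale estimate that holds on every bounded-degree graph (Proposition 2). Its proof combines a differential inequality in the style of Aronson–Bénilan and Li–Yau [18], [19] with a dyadic argument inspired by Khanin, Khmelev and Sobolevskii [20], who found sharp logarithmic velocity bounds for forced Hamilton–Jacobi equations. Theorem 4 adapts their idea of successive accelerations, which also has an analogue in clock synchronization [21].

Section II describes the model. Section III derives and analyzes the dynamics of the cores. Section IV contains the main results and comparisons, and Section V gives two examples.

*Notations:* We write $p\sim q$ for adjacent vertices of $H$, and $\|\nabla x\|:=\max_{p\sim q}|x_p-x_q|$. The positive part of $s$ is $s_+$, and $D^+$ is the upper Dini derivative. Phases are lifted to the real line, so that phase slips are counted.

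## II. Problem Setup

Let $H$ be a connected simple graph with $M\ge2$ vertices, degrees $d_p\le D$, and diameter $L$. Put
$$\ell:=\ln(L+2),\qquad h:=\min_{0<|S|\le M/2}\frac{|\partial S|}{|S|},$$
where $\partial S$ is the set of edges leaving the vertex set $S$.

Each vertex $p$ is a community containing a core $\mathcal C_p$ of $n$ oscillators. Each edge $e$ has one relay, also denoted by $e$, which belongs to one of the two end communities. A community thus has between $n$ and $n+D$ members. The dynamics are
$$\dot\theta_i=\omega_i+\sum_j a_{ij}\sin(\theta_j-\theta_i)+u_i(t),\qquad |u_i(t)|\le\eta. \tag{1}$$
The inputs are piecewise continuous. In particular, they may come from an arbitrary outside network to which each oscillator is joined with total weight at most $\eta$.

The weights are symmetric, and the nonzero ones are the following.

1. Any two members of community $p$ are joined with the local coupling strength $K^p$.
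2. For each edge $e=\{p,q\}$, the cores $\mathcal C_p$ and $\mathcal C_q$ are joined by a perfect matching of weight $\alpha_e$, as in [1, Example 1].
3. If the relay $e=\{p,q\}$ belongs to community $p$, it is joined to every member of $\mathcal C_q$ with weight $b_{eq}$. We then set $b_{ep}:=K^p$.

The *reference network* with coupling strength $K>0$ has $K^p=b_{eq}=K$ and $\alpha_e=K/2$.

**Definition 1.** A set of oscillators is *locked* along a solution if its pairwise phase differences are bounded on $[0,\infty)$. The solution is *completely locked* if the set of all oscillators is locked.

We measure cohesiveness by the incremental $\infty$-norm over neighboring cores,
$$V(\theta):=\max\{|\theta_i-\theta_j|:\ i\in\mathcal C_p,\ j\in\mathcal C_q,\ p=q\text{ or }p\sim q\}.$$
All core phases lie in an interval of length $L\,V(\theta)$. Hence the union of the cores is locked whenever $V$ stays bounded.

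**Definition 2.** Given $A\ge1$ and $K>0$, the network and its frequencies are *$A$-admissible* if:

1. all degrees of $H$ are at most $A$, and all $K^p,\alpha_e,b_{eq}$ lie in $[K/A,AK]$;
2. every core oscillator has $|\omega_i|\le AK$;
3. every relay $e=\{p,q\}$ has $|\omega_e+n\nu_e|\le AK$, where its detuning $\nu_e$ satisfies
$$b_{ep}+b_{eq}+K/A\le\nu_e\le AK.$$

Frequencies are measured in a rotating frame, so their negativity is immaterial. We take the relays to be slow. The case in which they are all fast follows by changing the sign of $\theta$.

Our positive results assume, for a suitable constant $c>0$, that
$$n\ge \ell^2/c,\qquad \eta\le cK/\ell^2,\qquad V(\theta(0))\le c. \tag{2}$$
The initial relay phases are arbitrary. By rescaling time, we take $K=1$ in Section III and in all proofs.

## III. Dynamics of the Cores

Throughout this section the network is $A$-admissible. The constants $C$, and those implicit in $O(\cdot)$, depend only on $A$.

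### A. Averaging over the Relays

Let $\psi_p$, $\bar\omega_p$ and $\bar u_p$ be the means of the phases, frequencies and inputs over $\mathcal C_p$. Let $\rho_p$ be the difference between the largest and smallest phases in $\mathcal C_p$. For $e=\{p,q\}$, define
$$T_{pq}(\phi):=\frac{b_{ep}(b_{ep}+b_{eq}\cos\phi)}{\nu_e+\sqrt{\nu_e^2-b_{ep}^2-b_{eq}^2-2b_{ep}b_{eq}\cos\phi}}. \tag{3}$$
This will be the mean drag of the relay on core $p$. Set
$$\Gamma_{pq}(\phi):=\alpha_e\sin\phi+T_{pq}(0)-T_{pq}(\phi),\qquad w_p:=\bar\omega_p-\sum_{q\sim p}T_{pq}(0), \tag{4}$$
$$G_p(x):=\sum_{q\sim p}\Gamma_{pq}(x_q-x_p),\qquad F_p(x):=w_p+G_p(x).$$
We call $w_p$ the *in-phase frequency* of core $p$. By admissibility, $w_p$, $\Gamma_{pq}$ and the first three derivatives of $\Gamma_{pq}$ are bounded by $C$.

**Proposition 1.** Suppose that $\eta\le1$, that $\rho_p(0)\le1$ for all $p$, and that $n$ is sufficiently large in terms of $A$. Then no relay is locked to a core, and
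$$|\dot\psi_p|\le C,\qquad \rho_p(t)\le\rho_p(0)\exp\!\left(-\frac{nt}{2A}\right)+\frac Cn. \tag{5}$$
Moreover, there is a smooth function $U$ of $\psi$ and the relay phases, with $\|U\|_\infty+\|\partial_\psi U\|_\infty\le C$, such that $x:=\psi+U/n$ satisfies
$$\dot x_p=F_p(x)+\bar u_p+O(1/n) \tag{6}$$
for all $t\ge t_*:=2A(\ln n)/n$.

*Proof.* For $i\in\mathcal C_p$,
$$\dot\theta_i=K^p\sum_{j\in\mathcal C_p}\sin(\theta_j-\theta_i)+O(1).$$
The sums cancel on averaging over the core, so $|\dot\psi_p|\le C$.

For $a,b\ge0$ with $a+b\le\pi$, we have $\sin a+\sin b\ge\sin(a+b)$. Applying this at the two extreme phases, as in [4], gives
$$D^+\rho_p\le C-(n/A)\sin\rho_p.$$
For large $n$ the bound $\rho_p\le1$ is preserved, and $\sin\rho_p\ge\rho_p/2$ yields (5). Every relay has $\dot\theta_e\le-n/A+C$, so for large $n$ it is not locked to a core.

For $t\ge t_*$, all $\rho_p$ are $O(1/n)$. At any state with this property, (1) gives
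$$\dot\psi_p=\bar\omega_p+\bar u_p+\sum_{q\sim p}\big[\alpha_e\sin(\psi_q-\psi_p)+b_{ep}\sin(\theta_e-\psi_p)\big]+O(1/n), \tag{7}$$
$$\dot\theta_e=-nW_e(\theta_e,\psi)+O(1). \tag{8}$$
Here $e=\{p,q\}$ and
$$W_e(y,\psi):=\nu_e+b_{ep}\sin(y-\psi_p)+b_{eq}\sin(y-\psi_q)\ge1/A.$$

Write $b_{ep}\mathrm e^{\mathrm i\psi_p}+b_{eq}\mathrm e^{\mathrm i\psi_q}=R\,\mathrm e^{\mathrm i\gamma}$, so that $W_e=\nu_e+R\sin(y-\gamma)$. Let $\langle\cdot\rangle$ denote the average over a period in $y$ with weight $1/W_e$. Since $\int_0^{2\pi}dy/W_e=2\pi/\sqrt{\nu_e^2-R^2}$, we have
$$\langle\cos(y-\gamma)\rangle=0,\qquad \langle\sin(y-\gamma)\rangle=-\frac{R}{\nu_e+\sqrt{\nu_e^2-R^2}}.$$
Also $R\cos(\gamma-\psi_p)=b_{ep}+b_{eq}\cos(\psi_q-\psi_p)$. Therefore
$$\langle b_{ep}\sin(y-\psi_p)\rangle=-T_{pq}(\psi_q-\psi_p).$$

It follows that
$$U_p:=\sum_{q\sim p}\int_0^{\theta_e}\frac{b_{ep}\sin(y-\psi_p)+T_{pq}(\psi_q-\psi_p)}{W_e(y,\psi)}\,dy$$
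is $2\pi$-periodic in each of its at most $2A+1$ arguments. Thus $U_p$ and its first derivatives are bounded by $C$. By (5) and (8),
$$\frac{\dot U_p}{n}=-\sum_{q\sim p}\big[b_{ep}\sin(\theta_e-\psi_p)+T_{pq}(\psi_q-\psi_p)\big]+O(1/n).$$
Adding (7) and using $F(\psi)=F(x)+O(1/n)$ proves (6). ∎

### B. An Estimate for All Time

We use three conditions, with positive constants $g,\kappa,\sigma$.

- **(C1)** On $[-g,g]$, every $\Gamma_{pq}$ satisfies $\Gamma_{pq}'\ge0$ and $\Gamma_{pq}''\ge\kappa$.
- **(C2)** If $\|\nabla x\|\le g$ and $\max_pG_p(x)\le\sigma$, then $\|\nabla x\|<g$.
- **(C3)** $\max_pw_p-\min_pw_p\le3\sigma/4$.

Condition (C2) says that a phase difference can reach $g$ only if some core runs fast. The next proposition shows that small forcing cannot produce such a speed, however long it acts.

**Proposition 2.** Under (C1)–(C3), there is $c_0=c_0(A,g,\kappa,\sigma)>0$ such that every solution of
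$$\dot x=F(x)+f(t),\qquad \|f(t)\|_\infty\le c_0/\ell^2,\qquad\|\nabla x(0)\|\le c_0,$$
satisfies $\|\nabla x(t)\|<g$ for all $t\ge0$.

*Proof.* Pass to a rotating frame in which $\max_pw_p=0$. Put $\epsilon:=c_0/\ell^2$, and define
$$\Lambda(x):=\max_pF_p(x),\qquad \mathcal K:=\{x:\|\nabla x\|\le g,\ \Lambda(x)\le\sigma/4\}.$$
On $\mathcal K$, condition (C3) gives $G_p\le\sigma$. Hence $\|\nabla x\|<g$ on $\mathcal K$ by (C2).

*Step 1: The unforced flow.* Let $S_t$ be the flow of $\dot x=F(x)$. Its velocity $v=\dot x$ satisfies
$$\dot v_p=\sum_{q\sim p}\Gamma'_{pq}\cdot(v_q-v_p), \tag{9}$$
where derivatives of $\Gamma_{pq}$ are evaluated at $x_q-x_p$. Thus $\Lambda$ is nonincreasing while $\|\nabla x\|\le g$, and $\mathcal K$ is positively invariant under $S_t$.

In $\mathcal K$, we have $F_p(x)\le0$ at a largest coordinate of $x$. So $\max_p(S_tx)_p$ is also nonincreasing.

By (C1), the difference of two unforced trajectories in $\mathcal K$ solves a linear consensus equation with nonnegative weights. Hence $S_t$ is nonexpansive on $\mathcal K$ in the $\infty$-norm. Likewise, a forced solution that stays in $\mathcal K$ on $[t-r,t]$ satisfies
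$$\|x(t)-S_rx(t-r)\|_\infty\le\epsilon r. \tag{10}$$

*Step 2: A lower bound on acceleration.* Along an unforced trajectory in $\mathcal K$, let $z=\dot v$. Differentiating (9) gives
$$\dot z_p=\sum_{q\sim p}\Gamma'_{pq}\cdot(z_q-z_p)+\sum_{q\sim p}\Gamma''_{pq}\cdot(v_q-v_p)^2.$$
Choose $B=B(A,\kappa)\ge1$ that bounds both $|z_p|$ and $\sum_{q\sim p}(\Gamma'_{pq})^2/\Gamma''_{pq}$ on $\mathcal K$. By (9) and the Cauchy–Schwarz inequality, the second sum in the display is at least $z_p^2/B$.

Thus the Lipschitz function $z_*:=\min_pz_p$ satisfies $\dot z_*\ge z_*^2/B$ almost everywhere. If $z_*(t)<0$, then $z_*<0$ on $[0,t]$, and $(-1/z_*)'\ge1/B$ there. Consequently,
$$\frac{d^2}{dt^2}(S_tx)_p\ge-\frac Bt\qquad(x\in\mathcal K,\ t>0). \tag{11}$$

*Step 3: Speeds on different time scales.* For $s>0$, define
$$\Lambda_s(x):=\max_p\frac{(S_sx)_p-x_p}{s}.$$
For $x,y\in\mathcal K$, Step 1 and the bound $|z_p|\le B$ give
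$$\Lambda(x)-Bs\le\Lambda_s(x)\le\min\{\Lambda(x),\,gL/s\}, \tag{12}$$
$$|\Lambda_s(x)-\Lambda_s(y)|\le2\|x-y\|_\infty/s. \tag{13}$$
The bound $gL/s$ follows from $(S_sx)_p\le\max_qx_q\le x_p+gL$.

By (11), each coordinate of $S_{r+2s}y-2S_{r+s}y+S_ry$ is at least $-Bs^2/r$. Therefore
$$\Lambda_s(S_ry)\le\Lambda_{2s}(S_ry)+\frac{Bs}{2r}. \tag{14}$$

*Step 4: Iteration over scales.* Let $\tau:=\sigma/16$. Take $c_0\le g$ small enough that $\Lambda(x(0))\le\tau$, so that $x(0)\in\mathcal K$. Suppose that the forced solution lies in $\mathcal K$ on $[0,t]$. Write $\lambda(s):=\Lambda_s(x(t))$, and put $r:=s/\sqrt\epsilon$.

If $r\le t$, then $x(t)$ is within $s\sqrt\epsilon$ of $S_rx(t-r)$ by (10). Using (14), and (13) at the scales $s$ and $2s$, we obtain
$$\lambda(s)\le\lambda(2s)+(3+B/2)\sqrt\epsilon.$$
If $r>t$, then $x(t)$ is within $s\sqrt\epsilon$ of $S_tx(0)$. Then (12), (13) and the monotonicity of $\Lambda$ give $\lambda(s)\le\tau+2\sqrt\epsilon$. In both cases,
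$$\max\{\lambda(s),\tau\}\le\max\{\lambda(2s),\tau\}+4B\sqrt\epsilon. \tag{15}$$

Start from $s_0:=\tau/B$, and let $m\ge0$ be the least integer with $gL/(2^ms_0)\le\tau$. Then $m\le C'\ell$, where $C'$ depends only on $B,g,\sigma$. By (12), $\lambda(2^ms_0)\le\tau$. Iterating (15) gives
$$\Lambda(x(t))\le\tau+\lambda(s_0)\le2\tau+4Bm\sqrt\epsilon\le2\tau+4BC'\sqrt{c_0}.$$
For small $c_0$, the right side is at most $3\tau<\sigma/4$. Both inequalities defining $\mathcal K$ are then strict at $x(t)$. Since $\mathcal K$ is closed and the solution is continuous, it never leaves $\mathcal K$. ∎

We now return to the original network.

**Proposition 3.** Assume (C1)–(C3), and let $\varphi>g$. There is $c=c(A,g,\kappa,\sigma,\varphi)>0$ such that (2) implies $V(\theta(t))\le\varphi$ for all $t\ge0$. Moreover, no relay is locked to a core.

*Proof.* Since $\ell>1$, condition (2) gives $n\ge1/c$. So Proposition 1 applies when $c$ is small, and $t_*\to0$ as $c\to0$.

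On $[0,t_*]$ we have $\|\nabla\psi\|\le c+Ct_*$, and hence $\|\nabla x(t_*)\|\le c+Ct_*+C/n$. After $t_*$, the forcing in (6) is at most $(1+C)c/\ell^2$. For small $c$, Proposition 2 therefore applies from time $t_*$, and $\|\nabla\psi(t)\|\le g+C/n$ for all $t\ge0$. By (5),
$$V(\theta(t))\le\|\nabla\psi(t)\|+2\max_p\rho_p(t)\le g+2c+C/n\le\varphi$$
when $c$ is small enough. ∎

## IV. Locking Beyond the Cut Bound

### A. Main Results

For the reference network and a parameter $\mu\in(0,1]$, define the nominal frequencies
$$\omega^*_e:=-2nK\sqrt{1+\mu^2},\qquad \omega^*_i:=Kd_p\big(\sqrt{1+\mu^2}-\mu\big)\quad(i\in\mathcal C_p). \tag{16}$$
For small $\mu$, each relay lies just outside the range in which its two cores could capture it. The core frequencies compensate for the in-phase drag, and they are all equal when $H$ is regular.

**Theorem 1.** For every $D$ there is $\mu_0\in(0,1]$, and for every $\mu\in(0,\mu_0]$ there is $c=c(D,\mu)>0$, with the following property. Consider the reference network on any connected graph $H$ with degrees at most $D$. If
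$$\|\omega-\omega^*\|_\infty\le\mu K$$
and (2) holds, then
$$V(\theta(t))\le(D+4)\mu\qquad\text{for all }t\ge0.$$
In particular, all $Mn$ core oscillators are locked together. No relay is locked to them.

*Proof.* The network is $A$-admissible for some $A=A(D,\mu)$, with $\nu_e=2\sqrt{1+\mu^2}$. Formula (3) becomes
$$T_{pq}(\phi)=\sqrt{1+\mu^2}-\sqrt{\mu^2+\sin^2(\phi/2)}.$$
Thus $|w_p|\le\mu$, and every $\Gamma_{pq}$ equals
$$\Gamma(\phi)=\tfrac12\sin\phi+\sqrt{\mu^2+\sin^2(\phi/2)}-\mu. \tag{17}$$
Take $\sigma=3\mu$ and $g=(D+3)\mu$. Condition (C3) holds because $2\mu<9\mu/4$.

As $\mu\to0$, we have
$$\frac{\Gamma(2\mu z)}{\mu}\longrightarrow P(z):=z+\sqrt{1+z^2}-1$$
in $C^2([-Z,Z])$, where $Z=(D+3)/2$. The function $P$ satisfies $P'>0$ and $P''>0$. Moreover, $P(Z)>2Z-1$ and $P(-Z)>-1$, so
$$P(Z)+(D-1)P(-Z)>2Z-D=3.$$
Hence there is $\mu_0(D)$ such that, for $\mu\le\mu_0$, condition (C1) holds with some $\kappa(D,\mu)>0$, and
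$$\Gamma(g)+(D-1)\Gamma(-g)>\sigma. \tag{18}$$

If $\|\nabla x\|=g$, choose $p\sim q$ with $x_q-x_p=g$. Every other neighbor of $p$ contributes at least $\Gamma(-g)$ to $G_p(x)$, and $\Gamma(-g)\le0$. So $G_p(x)>\sigma$ by (18), which proves (C2). Apply Proposition 3 with $\varphi=(D+4)\mu$. ∎

**Remark 1.** The inequalities used to verify (C1)–(C3) are strict, and each involves a bounded number of edges. After decreasing $c$, the theorem therefore remains true if each of $K^p,\alpha_e,b_{eq},\nu_e$ is changed independently by at most $cK$.

**Remark 2.** The tolerance $\mu_0K$ is optimal up to a factor depending on $D$. Without inputs, $|\dot\psi_p-\bar\omega_p|\le3DK/2$. So two cores cannot be locked for every $\omega$ in a cube of half-width greater than $3DK/2$.

Theorem 1 also yields partial phase cohesiveness in the sense of [1], in which all selected phases lie in one short arc.

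**Corollary 1.** Let $\delta>0$ and $\varphi\in(0,\pi/2)$, and suppose that
$$K\ge\delta\max\{1/\mu_0,\ (D+4)L/\varphi\}.$$
Put $\mu=\delta/K$. In the reference network, assume $\|\omega-\omega^*\|_\infty\le\delta$ and (2) with $c=c(D,\mu)$. Then all core phases lie in an arc of length $\varphi$ at every time.

This follows from $L\,V(\theta)\le(D+4)L\mu$. The constant $c$, and hence the required core size, now depends on $L$ through $\mu$.

On chains and planar grids, the special weights and detunings of the reference network are unnecessary.

**Theorem 2.** For every $A\ge1$ and $\varphi>0$ there is $c=c(A,\varphi)>0$ with the following property. Suppose that the network is $A$-admissible, that every ball of radius $r\ge1$ in $H$ has at most $Ar^2$ vertices, and that the in-phase frequencies (4) satisfy
$$\max_pw_p-\min_pw_p\le cK.$$
Then (2) implies $V(\theta(t))\le\varphi$ for all $t\ge0$.

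*Proof.* Put $E_{pq}(\phi):=T_{pq}(0)-T_{pq}(\phi)$, so that $E_{pq}(0)=E_{pq}'(0)=0$. As a function of $\cos\phi$, the denominator in (3) is decreasing and at most $2A$. Therefore
$$\Gamma_{pq}''(0)=E_{pq}''(0)\ge\frac{b_{ep}b_{eq}}{2A}\ge\frac1{2A^3},\qquad\Gamma_{pq}'(0)=\alpha_e\ge\frac1A.$$
Let $\kappa=1/(4A^3)$. By the uniform derivative bounds, there is $g=g(A,\varphi)\in(0,\varphi)$ such that (C1) holds and $E_{pq}(\phi)\ge\kappa\phi^2/2$ on $[-g,g]$.

We verify (C2) by the classical logarithmic cutoff argument. Suppose that $\|\nabla x\|\le g$ and $G_p(x)\le\sigma$ for all $p$. Write $\phi_e=x_q-x_p$ for $e=\{p,q\}$. For any nonnegative vertex function $\chi$,
$$\sigma\sum_p\chi_p^2\ge\sum_p\chi_p^2G_p(x)\ge\sum_e\Big[\frac\kappa2\phi_e^2(\chi_p^2+\chi_q^2)-A|\phi_e|\,|\chi_p^2-\chi_q^2|\Big].$$
Young's inequality then gives
$$\frac\kappa4\sum_e\phi_e^2(\chi_p^2+\chi_q^2)\le\frac{2A^2}{\kappa}\sum_e(\chi_p-\chi_q)^2+\sigma\sum_p\chi_p^2. \tag{19}$$

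Fix a vertex $o$ and $r\ge2$, and take
$$\chi_p=\Big(1-\frac{\ln(1+\operatorname{dist}(p,o))}{\ln r}\Big)_+.$$
Then $\chi_o=1$ and $\sum_p\chi_p^2\le Ar^2$.

If the nearer end of an edge is at distance $j$ from $o$, then $|\chi_p-\chi_q|\le1/((1+j)\ln r)$, and the difference vanishes when $1+j\ge r$. At most $A^24^{k+1}$ edges have $2^k\le1+j<2^{k+1}$. Summing over $k$ gives $\sum_e(\chi_p-\chi_q)^2\le C/\ln r$.

By (19), every edge at $o$ satisfies
$$\phi_e^2\le C/\ln r+C\sigma r^2.$$
Choose $r$ large and then $\sigma$ small, depending only on $A$ and $g$, so that the right side is below $g^2$. Since $o$ is arbitrary, (C2) holds. Condition (C3) holds for $c\le3\sigma/4$, and Proposition 3 completes the proof. ∎

The next result shows that the conclusion of Theorem 1 depends on the relays being unlocked. Its first part is the classical cut bound [7], [8], stated for our networks.

**Theorem 3.** Let $\eta=0$. Keep the inter-community weights of the reference network, and allow arbitrary local couplings $K^p>0$.

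(i) For every frequency vector $\omega^0$ and every $\delta>3Kh/2$, there is $\omega$ with $\|\omega-\omega^0\|_\infty\le\delta$ for which no solution is completely locked, whatever the local couplings are.

(ii) Suppose that $3h/2<\mu\le1$, and let $\omega$ be given by (i) with $\omega^0=\omega^*$ and $\delta=\mu K$. If $n\ge40D$ and $K^p\ge10K$ for all $p$, then no solution with $V(\theta(0))\le1$ has all its cores locked together.

*Proof.* (i) Let $S$ attain the minimum defining $h$. Let $I$ be the set of oscillators in the communities of $S$, and let $I'$ be its complement. Define the linear function
$$J(\omega):=\sum_{i\in I}(\omega_i-\bar\omega),$$
where $\bar\omega$ is the mean of all frequencies.

The mean of all phases moves at speed $\bar\omega$. Along a completely locked solution, therefore, $\theta_i(t)/t\to\bar\omega$ for every $i$. Each edge of $\partial S$ contributes total weight $3n/2$ between $I$ and $I'$. Summing (1) over $I$ and averaging in time gives
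$$|J(\omega)|\le\tfrac32n|\partial S|. \tag{20}$$

Let $\omega^\pm=\omega^0\pm\delta(\mathbf 1_I-\mathbf 1_{I'})$. Both $|I|$ and $|I'|$ are at least $n|S|$, so
$$J(\omega^+)-J(\omega^-)=\frac{4\delta|I||I'|}{|I|+|I'|}\ge2\delta n|S|>3n|\partial S|.$$
One of $\omega^\pm$ thus violates (20), which does not involve the local couplings.

(ii) Fix $p$ and write $k=K^p\ge10$. In the equation of a member of $\mathcal C_p$, the terms other than the coupling within the core total at most
$$(D+1)+D/2+Dk\le2Dk$$
in absolute value. Hence $|\dot\psi_p|\le2Dk$ and $D^+\rho_p\le4Dk-nk\sin\rho_p$. It follows that $\rho_p\le\pi/3$ for all time.

Let $e$ be a relay of community $p$. Then $|\omega_e|\le3n$. When $\theta_e-\psi_p\equiv-\pi/2\pmod{2\pi}$, the core $\mathcal C_p$ contributes at least $nk/2$ to $\dot\theta_e$. At such times,
$$\frac d{dt}(\theta_e-\psi_p)\ge\frac{nk}2-4n-3Dk\ge k\Big(\frac n{10}-3D\Big)>0.$$
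Similarly, the derivative is negative when $\theta_e-\psi_p\equiv\pi/2\pmod{2\pi}$. So $\theta_e-\psi_p$ is bounded, and every relay is locked to its own core. If the cores were locked together, the solution would be completely locked, contrary to (i). ∎

Finally, the restriction on the inputs in (2) has the correct order.

**Theorem 4.** Fix $\mu\in(0,1]$. There are constants $C,L_0$, depending only on $\mu$, with the following property. Consider the reference network on a path of length $L\ge L_0$, with $\omega=\omega^*$, $n\ge\ell^2$ and $\theta(0)=0$. Some input with $|u_i(t)|\le CK/\ell^2$ drives the phase difference of two adjacent cores beyond $2\pi$.

*Proof.* In this proof, constants depend only on $\mu$. Here $w_p=0$, and the coupling is (17). A phase profile of constant slope $\phi$ has frequency
$$\Omega(\phi):=\Gamma(\phi)+\Gamma(-\phi).$$
This function is smooth, even and periodic, with $\Omega(0)=0$. We construct an approximate solution whose slope increases in nested moving intervals.

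*Construction.* Let $C_1=\max|\Omega''|$ and $Q=3+2C_1$. Let $m$ be the largest integer with $2mQ^m+2\le L/2$, and set $\beta=7/m$. For large $L$, we have $\beta\le\min\{1,C/\ell\}$. Define
$$r_k=mQ^{m-k},\qquad t_0=0,\qquad t_{k+1}=t_k+r_k/\beta,$$
$$v_k=\Omega'(k\beta),\qquad\gamma_k=\Omega((k+1)\beta)-\Omega(k\beta)-\beta v_k=O(\beta^2).$$
For $y\in\mathbb R$, introduce the moving coordinates
$$\xi_0=y,\qquad\xi_{k+1}=\xi_k+(v_{k+1}-v_k)(t-t_{k+1}).$$
Since $v_0=0$, they satisfy $\partial_t\xi_k=v_k$.

Fix a smooth function $\zeta$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $\vartheta_k(t)$ be $0$ before $t_k$, be $1$ after $t_{k+1}$, and be linear in between. On $0\le t\le t_m$, set
$$X(y,t):=\sum_{k=0}^{m-1}X_k,\qquad X_k:=\zeta(\xi_k/r_k)\big[\beta\xi_k\vartheta_k(t)+\gamma_k(t-t_{k+1})_+\big].$$

*The residual.* For $t\le t_m$, we have $(t-t_{k+1})_+\le2r_{k+1}/\beta$. Also $1/r_k\le\beta$. Differentiation therefore gives
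$$\partial_yX_k=O(\beta),\qquad\partial_y^2X_k=O(\beta^2),\qquad(\partial_t-v_k\partial_y)X_k=O(\beta^2). \tag{21}$$

For $t\notin\{t_0,\dots,t_m\}$, call $k$ *active* at $(y,t)$ if $t>t_k$ and $|\xi_k|\le2r_k$. Inactive terms vanish near $(y,t)$. If $k+1$ is active, then
$$|\xi_k|\le2r_{k+1}+2C_1r_{k+1}<r_k.$$
So $k$ is also active, and $X_k$ is locally affine, with
$$\partial_yX_k=\beta,\qquad\partial_tX_k=\Omega((k+1)\beta)-\Omega(k\beta).$$
If $k$ is the largest active index, it follows that
$$\partial_yX=k\beta+\partial_yX_k,\qquad\partial_tX=\Omega(k\beta)+\partial_tX_k,\qquad\partial_y^2X=\partial_y^2X_k.$$
By (21), both $\partial_tX-\Omega(\partial_yX)$ and $\partial_y^2X$ are $O(\beta^2)$, uniformly in $m$.

Label the path by consecutive integers with $0$ at its middle, and restrict $X$ to these points. It vanishes at the end vertices and their neighbors, because its support lies in $|y|\le2r_0$. Taylor's formula gives
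$$\|\partial_tX-F(X)\|_\infty\le C\beta^2. \tag{22}$$
Moreover, $X(\cdot,0)=0$. At time $t_m$, the slope of $X$ equals $m\beta=7$ on an interval containing two adjacent vertices.

*Realization.* Apply a common input $\bar u_p$ to each core and no input to the relays. The members of each core then have identical phases at all times. The variable $x=\psi+U/n$ of Proposition 1 satisfies $x(0)=0$ and
$$\dot x=\Phi(\theta)+(\mathrm{Id}+n^{-1}\partial_\psi U)\bar u,$$
where $\Phi$ is its derivative under zero input. The computation proving (6) is pointwise, and it shows that $\Phi(\theta)=F(x)+O(1/n)$ at these states.

For large $L_0$, the matrix multiplying $\bar u$ has an inverse of $\infty$-norm at most $2$. The feedback
$$\bar u=(\mathrm{Id}+n^{-1}\partial_\psi U)^{-1}\big(\partial_tX-\Phi(\theta)\big)$$
makes $x(t)=X(\cdot,t)$. By (22),
$$\|\bar u\|_\infty\le C(\beta^2+1/n)\le C/\ell^2.$$
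Use the resulting function of time as the input, and set it to zero after $t_m$. At time $t_m$, two adjacent cores differ by $7+O(1/n)>2\pi$. ∎

### B. Comparisons

Theorem 3(i) limits every sufficient condition for complete locking of the reference network, including conditions of the kind obtained in [4]–[6]. For any nominal frequencies, the tolerance is at most $3Kh/2$. Theorem 1 gives the cores of the same weighted network the tolerance $\mu_0K$. The ratio is unbounded along every bounded-degree family with $h\to0$, with core sizes chosen according to (2).

The criteria of [1] allow the unselected oscillators to act as arbitrary bounded inputs. Such a criterion remains valid when those inputs vanish. Applied to our cores, it would imply complete locking after deletion of the relays. The proof of Theorem 3(i) then restricts its tolerance to $Kh/2$. Thus Theorem 1 cannot be obtained by improving the norms or constants in criteria of that kind.

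The size-independent threshold in [11] concerns chains with constant frequencies and prescribed non-odd coupling. Here the model itself has odd coupling, the upper-level graph is any connected graph of bounded degree, and time-varying inputs are allowed.

Theorems 1 and 3 also qualify the selection hypothesis of [1]. When $h<2\mu_0/3$ and $n$ is large enough, there are fixed frequencies, inter-community weights and initial phases for which the cores lock together at $K^p=K$ but fail to do so at $K^p\ge10K$.

## V. Examples

**Example 1.** Let $H$ be a chain of $M$ communities, so that $h=1/\lfloor M/2\rfloor$. Complete locking under all frequency errors up to $\delta$ requires $K\ge\frac23\lfloor M/2\rfloor\delta$. Theorem 1 locks the cores with $K=\delta/\mu_0$ and $n=O(\ln^2M)$. The unlocked oscillators form a fraction less than $1/n$ of the network.

**Example 2.** Let $H$ be a large complete binary tree with $M$ vertices. Then $D=3$, $L\le2\log_2M$ and $h\le2/(M-1)$. Complete locking under all errors up to $\delta$ requires $K\ge(M-1)\delta/3$. Theorem 1 locks the cores with $K=\delta/\mu_0$ and only $n=O((\ln\ln M)^2)$. For sufficiently large cores, Corollary 1 keeps all core phases within one radian when $K=\delta\max\{1/\mu_0,\,14\log_2M\}$.

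In both examples, the initial phases and inputs are subject to (2).

## VI. Concluding Remarks

Oscillators that never lock can be the reason that the rest of a Kuramoto network stays locked. With one suitably detuned relay per edge and cores of size at least a constant times $\ln^2(L+2)$, the frequency tolerance is independent of the size and shape of a bounded-degree upper-level graph.

The results are local in the initial phase differences, and their constants have not been optimized. Theorem 4 shows that the logarithmic restriction on inputs is necessary to exclude phase slips. It does not show that the core size must grow when there are no inputs. We leave open whether communities of fixed size can support an infinite locked cluster with a positive tolerance. We also do not settle whether the sponge-like clusters of [8] exist when all oscillator frequencies are independent and identically distributed.
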